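# A Tight Lower Bound for Robust Low-Rank Linear Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank linear bandit, the arms are $d\times d$ matrices and the mean reward is linear in the arm, with an unknown coefficient matrix of rank $r$. Lu, Meisami and Tewari (2021) showed that their algorithm LowLOC has regret $\widetilde O(d^{3/2}\sqrt{rT})$ on every arm set. They proved an $\Omega(dr\sqrt T)$ lower bound and conjectured that the upper bound is the correct rate. Faster algorithms have since been found for special arm sets.

We construct a fixed arm set on which the conjectured lower bound holds, up to logarithms, for every algorithm that tolerates small adaptive errors in the mean rewards. The error on an arm is at most its suboptimality gap divided by $K\sqrt p$. Here $p\le d^2$ is the dimension of the span of the arms, and $K$ can be any poly-logarithmic factor. LowLOC keeps its rate under such errors, so the minimax regret in this model is $\widetilde\Theta(d^{3/2}\sqrt{rT})$.

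In the error-free model, we show that every high-probability regret bound of the form $B+\widetilde O(\sqrt{pT\log(1/\delta)})$ has $B=\widetilde\Omega(d^{3/2}\sqrt{rT})$. This is also tight. The proofs use a coupling under which a low-rank matrix imitates a full-rank Gaussian matrix against an adaptive learner.

## 1 Introduction

Low-rank structure is a standard way to make learning with matrix features affordable. In the bandit version of the problem, a learner repeatedly selects an arm $X_t$ from a known set $\mathcal X\subset\mathbb R^{d\times d}$ and sees a noisy copy of $\langle X_t,\Theta^*\rangle$, where $\Theta^*$ has rank $r$. Treating this as an ordinary linear bandit gives regret $\widetilde O(d^2\sqrt T)$.

Lu et al. (2021) reduced the regret to $\widetilde O(d^{3/2}\sqrt{rT})$ with LowLOC. Their lower bound is smaller by a factor $\sqrt{d/r}$, and they conjectured, by analogy with sparse bandits, that LowLOC is optimal.

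The conjectured rate can be beaten on round arm sets such as the Frobenius ball (Lattimore and Hao, 2021; Huang et al., 2021). The faster algorithms use a faint correlation with $\Theta^*$ to find more informative arms, and then iterate.

Confidence-set methods such as LowLOC do not exploit this effect, but they have two other useful properties. They tolerate errors in the reward model, and they can be tuned to pay for the confidence level only through an additive term. For unstructured linear bandits, neither property changes the minimax rate. We ask:

> *Can an algorithm beat $d^{3/2}\sqrt{rT}$ on every fixed arm set and keep either property?*

The answer is no. Our contributions are as follows.

1. We prove an $\widetilde\Omega(d^{3/2}\sqrt{rT})$ lower bound on a fixed arm set when the mean rewards are slightly perturbed (Theorem 1(a)). It covers all ranks $1\le r\le d$. The usual price of a perturbation of size $\epsilon$ is $\epsilon\sqrt p\,T$, and in our instances this is only a $1/K$ fraction of the regret.

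2. We prove the same lower bound in the unperturbed model of Lu et al., for regret guarantees that are additive in the confidence term (Theorem 1(b)).

3. We show that LowLOC, with a different learning rate and radius, matches both bounds (Theorem 8). This determines the optimal leading term for three types of regret guarantee (Corollary 2).

We do not determine the minimax *expected* regret in the unperturbed model. Our results show what an algorithm must give up in order to improve on LowLOC there.

## 2 Related Work

Jun et al. (2019) introduced bilinear bandits, in which the arms have rank one, and conjectured the rate $d^{3/2}\sqrt{rT}$ for them. Lu et al. (2021) allowed arms of any rank.

Later improvements use the geometry of the arms. Jang et al. (2021) removed the factor $\sqrt r$ for bilinear bandits. Lattimore and Hao (2021) obtained $\widetilde\Theta(d\sqrt T)$ for phase retrieval on the unit ball. Huang et al. (2021) used noisy power iteration to obtain regret linear in $d$ on the Frobenius ball, with a dependence on the smallest nonzero singular value. Jang et al. (2024) gave bounds in terms of an experimental design criterion. Blanchard et al. (2026) studied the minimax regret of bandit PCA, where the gain matrix changes over time. As far as we know, $\Omega(dr\sqrt T)$ is still the best published $\sqrt T$-type lower bound for fixed arm sets.

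For $p$-dimensional linear bandits with reward errors of size $\epsilon$, the minimax regret is $\widetilde\Theta(p\sqrt T+\epsilon\sqrt p\,T)$ (Lattimore et al., 2020; see also Du et al., 2020). Foster et al. (2020) obtained the term $\epsilon\sqrt p\,T$ from any online regression oracle. C. Liu et al. (2023) introduced errors proportional to the gap. H. Liu et al. (2024) showed that a relative error of order $1/\sqrt p$ is the largest that can be tolerated, up to logarithms. Our adversary is the adaptive one of H. Liu et al. (2024), restricted by a bound that holds for every arm in every round.

The lower bounds for misspecification in these works use the error to erase the signal of the suboptimal arms. That argument cannot force regret above $\epsilon\sqrt p\,T$. Our errors are much smaller than the signal, so a different argument is needed.

Several ideas in our proof come from other areas. The coupling is a discrete Gaussian form of the Föllmer drift (see Lehec, 2013) and of stochastic localization (Eldan, 2013). Freezing directions once they are saturated resembles the walk of Lovett and Meka (2012). The passage to a finite arm set combines soft covering (Wyner, 1975) with the union bound used in sample compression (Littlestone and Warmuth, 1986).

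## 3 Preliminaries

### 3.1 Low-rank Linear Bandit with Perturbed Rewards

Let $\mathcal X$ be a compact subset of the Frobenius unit ball of $\mathbb R^{d\times d}$, and let $p=\dim\operatorname{span}\mathcal X$. The unknown parameter belongs to
$$S_r=\{\Theta:\ \|\Theta\|_F\le1,\ \operatorname{rank}\Theta\le r\}.$$
In round $t$ the learner selects $X_t\in\mathcal X$ and observes
$$y_t=\langle X_t,\Theta^*\rangle+c_t+\eta_t,$$
where the $\eta_t$ are independent $N(0,1)$ variables. The *perturbation* $c_t$ is a deterministic function of $(X_1,y_1,\dots,y_{t-1},X_t)$, which may depend on $\Theta^*$.

The gap of an arm and the regret are
$$\Delta(X)=\max_{X'\in\mathcal X}\langle X'-X,\Theta^*\rangle,\qquad R_T=\sum_{t=1}^T\Delta(X_t).$$
The environment is *$(\epsilon,\alpha)$-perturbed* if $|c_t|\le\epsilon+\alpha\Delta(X_t)$ for every history. The case $\epsilon=\alpha=0$ is the model of Lu et al. with Gaussian noise.

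### 3.2 Three Regret Guarantees

Fix $K\ge1$. In each of the following guarantees we call $B$ the *leading term*. It may depend on $d,r,T,K$, but not on $\epsilon$ or $\delta$. The algorithm may be randomized and may know $\mathcal X,r,T,K,\epsilon,\delta$.

- **(G1) Relative error.** In every $(0,1/(K\sqrt p))$-perturbed environment, $R_T\le B$ with probability at least $1/2$.
- **(G2) Absolute error.** For every $\epsilon\geq0$ and every $(\epsilon,0)$-perturbed environment, $R_T\le B+K\epsilon\sqrt p\,T$ with probability at least $1/2$.
- **(G3) High confidence.** For every $\delta\in(0,1)$ and every unperturbed environment, $R_T\le B+K\sqrt{pT\log(1/\delta)}$ with probability at least $1-\delta$.

**Other notations.** We write $\iota=\log(3T)$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\iota$. Matrix spaces carry the trace inner product. The operator $Y\otimes Y$ maps $Y'$ to $\langle Y,Y'\rangle Y$. For a positive semidefinite operator $A$, we write $\|Y\|_A^2=\langle Y,AY\rangle$. The letters $c,C$ denote positive universal constants that do not depend on the constant $C_0$ below.

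## 4 Lower Bound for a Fixed Arm Set

We state the result first and then describe the construction. The proofs are in Appendix A.

**Theorem 1 (Lower Bound).** *There is a universal constant $C_0$ such that the following holds. Let $1\le r\le d$, $T\ge d^3r$ and $K\ge1$. Put*
$$a=C_0K^2\iota^3,\qquad k=\lceil a^3/r\rceil,\qquad n=\lfloor d/k\rfloor,$$
*and assume $dr\ge4a^6$. Define*
$$R_\star=\frac{n^{3/2}\sqrt{krT}}{4a\sqrt{C_0\iota}}\ \ge\ \frac{d^{3/2}\sqrt{rT}}{12\,C_0^{3/2}\,k\,K^2\,\iota^{7/2}}.$$
*There is a finite arm set with $p\le n^2$ such that, for every algorithm, some $\Theta^*\in S_r$ has both of the following properties.*

*(a) There is a perturbation satisfying*
$$|c_t|\le\frac{1}{Kn}\min\Big\{\frac{R_\star}{T},\ \Delta(X_t)\Big\}$$
*under which $\mathbb P(R_T\ge R_\star)\ge0.9$.*

*(b) With no perturbation, $\mathbb P(R_T\ge R_\star)>\exp\big(-R_\star^2/(K^2n^2T)\big)$.*

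Together with the upper bound in Section 5, this gives the following.

**Corollary 2 (Optimal Leading Term).** *Let $T\ge d^3r$ and $36\sqrt\iota\le K\le\operatorname{polylog}(T)$, and let $dr$ exceed a suitable poly-logarithm of $T$. For each of (G1), (G2) and (G3), the smallest leading term attainable on all arm sets is*
$$\widetilde\Theta\big(d^{3/2}\sqrt{rT}\big).$$
*If $r$ itself exceeds a suitable poly-logarithm of $T$, this remains true when $p$ is replaced by $d^2$ in the three guarantees.*

Theorem 1 also allows polynomially large $K$. When $r\ge a^3$, writing $\epsilon=R_\star/(KdT)$ turns part (a) into the lower bound
$$\widetilde\Omega\Big(\big(d^{3/2}\sqrt{rT}\big)^{1/3}(\epsilon dT)^{2/3}\Big).$$
Part (b) concerns small failure probabilities. For poly-logarithmic $K$, the probability in it is $\exp(-\widetilde\Theta(dr))$.

In the rest of this section we assume only that $a^3\le r\le d$ and $T\ge d^3r$, so $k=1$ and $n=d$. Smaller ranks are reduced to this case at the end of Appendix A. We use the parameters
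$$\lambda=a^{-2},\quad L=\lambda dr,\quad \sigma^2=\frac{L}{C_0\iota T},\quad \rho=\frac1{\sqrt{C_0}K^2\iota},\quad \kappa=\sqrt{1-2\rho},\quad \theta=4000\lambda r\iota .$$
For large $C_0$ they satisfy
$$\lambda^3r^2\ge1,\quad \lambda r\ge1,\quad L\ge a^4,\quad \sigma\le\frac1{9d},\quad \rho=\sqrt{C_0\lambda}\,\iota^2,\quad R_\star=\frac{\sigma dT}{4}.\tag{1}$$

### 4.1 The Arm Set

For $U,V\in\mathbb R^{d\times r}$, let $Z(U,V)=UV^\top/\sqrt r$. We call $(U,V)$ *regular* if
$$\|U\|_{op}\le3\sqrt d,\qquad\|V\|_{op}\le3\sqrt d,\qquad\|Z(U,V)\|_F\ge d/2.$$
Let $X(U,V)=Z(U,V)/\|Z(U,V)\|_F$ for a regular pair, and $X(U,V)=0$ otherwise.

Draw $N=\lfloor e^L\rfloor$ independent pairs $(U_i,V_i)$ with independent standard Gaussian entries, and set
$$\mathcal X=\{X(U_i,V_i):i\le N\}.$$
The hard parameters are the matrices $\sigma Z(U_i,V_i)$ for regular pairs. Their best arm has reward at least $\sigma d/2$, while a typical arm has reward of order $\sigma$. The perturbation will be at most $\sigma/(4K)$.

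We call an arm set *spread* if the following holds for every orthogonal projection $P$ on $\mathbb R^d$ of rank $h\le\lambda d$. At most $h/(\lambda r)$ arms have $\|PX\|_F>30\sqrt\lambda$, and at most $h/(\lambda r)$ arms have $\|XP\|_F>30\sqrt\lambda$.

**Lemma 3.** *The random set $\mathcal X$ is spread with probability at least $0.9$.*

### 4.2 Online Trimming

Power iteration needs many different arms that share a row or column direction. In a spread set, a shared direction carries only a small part of most arms. The adversary can therefore remove it once it has been used too much, as in Algorithm 1.

The few arms that lie largely in removed directions are passed to a higher level. Repeated pulls of one arm are treated separately. We call round $t$ *early* if $X_t$ has been pulled fewer than $m=\lceil1/(\lambda\sigma^2)\rceil$ times before, and *late* otherwise.

> **Algorithm 1: Online Trimming**
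>
> 1. **Input:** threshold $\tau=2000\lambda r$. Set $G_j=0\in\mathbb R^{d\times d}$ for every level $j\ge1$.
> 2. In a late round, output $\widetilde X_t=0$. In an early round, perform steps 3–6.
> 3. Let $\Pi_j$ project onto the eigenvectors of $G_j$ with eigenvalue at least $\tau$.
> 4. Take the smallest $j$ with $\|\Pi_jX_t\|_F\le30\sqrt\lambda$. Set $P_t=\Pi_j$, and add $\sigma^2(I-P_t)X_tX_t^\top(I-P_t)$ to $G_j$.
> 5. Obtain $Q_t$ by running a separate copy of steps 3–4 on $X_t^\top$.
> 6. Output $\widetilde X_t=(I-P_t)X_t(I-Q_t)$.

The procedure is defined for any sequence of matrices, because an unused level has $\Pi_j=0$. Its output $\widetilde X_t$ depends only on $X_1,\dots,X_t$.

**Lemma 4 (Trimming).** *For every sequence $X_1,\dots,X_T$ from a spread set, $\|X_t-\widetilde X_t\|_F\le60\sqrt\lambda$ in early rounds, and*
$$\sigma^2\sum_t\widetilde X_t\widetilde X_t^\top\preceq\theta I,\qquad \sigma^2\sum_t\widetilde X_t^\top\widetilde X_t\preceq\theta I.$$

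### 4.3 Imitating a Full-rank Matrix

We first define a reference process in which no low-rank matrix appears. Let
$$\Sigma_t=\Big(I+\sigma^2\sum_{s\le t}\widetilde X_s\otimes\widetilde X_s\Big)^{-1},\qquad \bar X_t=\frac{\widetilde X_t}{\sqrt{1+\sigma^2\|\widetilde X_t\|_{\Sigma_{t-1}}^2}},\qquad F_t=\sigma\Sigma_{t-1}\bar X_t .$$
Given real numbers $\xi=(\xi_1,\dots,\xi_T)$, define the rewards by
$$y_t=\kappa\sigma\langle X_t,M_{t-1}\rangle+\xi_t,\qquad M_t=\sum_{s\le t}\xi_sF_s.\tag{2}$$
These formulas are modelled on the posterior covariance and mean of a $d\times d$ standard Gaussian matrix observed through the trimmed arms. Each $\xi_t$ can be recovered from the observed history.

We now attach a low-rank matrix to this process. For $V\in\mathbb R^{d\times r}$, define $\mathsf SY=YV/\sqrt r$, so that $\langle Y,Z(U,V)\rangle=\langle\mathsf SY,U\rangle$. Set
$$\psi_t=\begin{cases}\kappa\,\mathsf SF_t&\text{if }\ \kappa^2\sum_{s\le t}\mathsf SF_s\otimes\mathsf SF_s\preceq(1-\rho)I,\\ 0&\text{otherwise,}\end{cases}$$
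and
$$\widehat U_t=\sum_{s\le t}\xi_s\psi_s,\qquad \Gamma_t=I-\sum_{s\le t}\psi_s\otimes\psi_s\succeq\rho I.$$
Let $\Lambda_t$ be the density of $N(\widehat U_t,\Gamma_t)$ with respect to $N(0,I)$, evaluated at $U$.

Fix a deterministic algorithm. Define a law $\mathbb Q$ by drawing $\xi$ and $V$ as independent standard Gaussians, running the algorithm on the rewards (2), and then drawing $U\sim N(\widehat U_T,\Gamma_T)$. Under $\mathbb Q$, the observations are independent of $V$.

**Lemma 5 (Coupling).** *Under $\mathbb Q$, the pair $(U,V)$ is standard Gaussian, and $U$ given $(V,\xi_1,\dots,\xi_t)$ has law $N(\widehat U_t,\Gamma_t)$. The conditional law $\mathbb Q_{U,V}$ of $\xi$ given $(U,V)$ has density $\Lambda_T$ with respect to $N(0,I_T)$. Under $\mathbb Q_{U,V}$, the variable $\xi_t$ given the past has law $N(b_t,1-v_t)$, where*
$$b_t=\langle\Gamma_{t-1}^{-1}\psi_t,\ U-\widehat U_{t-1}\rangle,\qquad v_t=\|\psi_t\|^2_{\Gamma_{t-1}^{-1}}.$$

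Thus $\mathbb Q_{U,V}$ describes a bandit with parameter $\sigma Z(U,V)$, noise variance $1-v_t$, and perturbation
$$c_t^\circ=\kappa\sigma\langle X_t,M_{t-1}\rangle+b_t-\sigma\langle X_t,Z(U,V)\rangle.\tag{3}$$

Let $\mathcal G$ be the event that $(U,V)$ is regular, that $\Lambda_T\le e^{L/4}$, and that for all $t\le T$,
$$|c_t^\circ|\le\frac{\sigma}{4K},\qquad v_t\le\frac{16\sigma^2}{\rho},\qquad\langle X_t,Z(U,V)\rangle\le\frac d4.$$
The next lemma is the main estimate.

**Lemma 6.** *For every deterministic algorithm on a spread arm set, $\mathbb Q(\mathcal G)\ge0.99$.*

In Lemma 6, the pair $(U,V)$ is unrelated to the arm set. The last lemma replaces it by one of the pairs that generate $\mathcal X$, so that a good arm exists.

**Lemma 7.** *There is a realization of $(U_i,V_i)_{i\le N}$ such that every algorithm on $\mathcal X$, possibly randomized, satisfies $\mathbb Q_{U_i,V_i}(\mathcal G)\ge0.97$ for some $i$.*

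## 5 LowLOC Attains the Lower Bound

LowLOC feeds an exponentially weighted forecaster into the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012). Its experts form a $1/T$-net $\bar S\subset S_r$ in Frobenius norm. Such a net exists with $\log|\bar S|\le(2d+1)r\log(18T)$ (Candès and Plan, 2011; Lu et al., 2021). We change only the learning rate and the radius.

> **Algorithm 2: LowLOC (Lu et al., 2021), retuned**
>
> 1. **Input:** $\mathcal X$, $T$, $\bar S$, and $\beta=64\log|\bar S|+96\log(2/\delta)+160\epsilon^2T+50$.
> 2. For $t=1,\dots,T$, perform steps 3–5.
> 3. Let $\mathcal C_{t-1}=\{\Theta:\|\Theta\|_F^2+\sum_{s<t}(\hat y_s-\langle X_s,\Theta\rangle)^2\le\beta\}$.
> 4. Pull an arm $X_t$ maximizing $\max_{\Theta\in\mathcal C_{t-1}}\langle X,\Theta\rangle$ (any arm if $\mathcal C_{t-1}$ is empty), and observe $y_t$.
> 5. Let $\hat y_t$ be the average of $\langle X_t,\Theta\rangle$ over $\Theta\in\bar S$, with weights proportional to $\exp\big(-\frac14\sum_{s<t}(y_s-\langle X_s,\Theta\rangle)^2\big)$.

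**Theorem 8 (Regret of LowLOC).** *Let $\alpha\le1/(36\sqrt{p\iota})$. In every $(\epsilon,\alpha)$-perturbed environment, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le C\iota\sqrt{p\,drT}+36\sqrt\iota\,\Big(\sqrt{pT\log(1/\delta)}+\epsilon\sqrt p\,T\Big).$$

The proof, in Appendix B, uses standard tools. Relative errors are absorbed by a self-bounding argument as in C. Liu et al. (2023).

## 6 Conclusion & Future Work

We showed that $d^{3/2}\sqrt{rT}$ is, up to logarithms, the optimal leading term on fixed arm sets under each of (G1), (G2) and (G3). An algorithm that improves on LowLOC by a polynomial factor on all arm sets cannot retain any of these guarantees with its improved leading term.

Three questions remain. First, our perturbation depends on the history, and we do not know whether a fixed function of the arm can have the same effect. Second, the dependence on $K$ in Theorem 1 may not be sharp. Third, for constant rank our arms span a poly-logarithmic factor fewer than $d^2$ dimensions. It would be useful to replace $p$ by $d^2$ in that case too.

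## A Proof for Theorem 1

Throughout, $C_0$ is sufficiently large. Since $T\ge d\ge r\ge a^3$, each of $T,d,r$ is then large as well.

### A.1 Useful Inequalities

**(F1)** (Davidson and Szarek, 2001.) A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. An $n_1\times n_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$.

**(F2)** (Tropp, 2011, 2012.) Let $\xi_s$ be independent $N(0,1)$ variables, and let $B_s\in\mathbb R^{n_1\times n_2}$ be a function of $\xi_1,\dots,\xi_{s-1}$. If $\sum B_sB_s^\top\preceq\nu I$ and $\sum B_s^\top B_s\preceq\nu I$ always hold, then
$$\mathbb P\Big(\max_t\Big\|\sum_{s\le t}\xi_sB_s\Big\|_{op}\ge x\Big)\le(n_1+n_2)e^{-x^2/(2\nu)}.$$

**(F3)** (Tropp, 2012.) Let $B_s$ be independent, centered, symmetric $n_1\times n_1$ matrices with $\|B_s\|_{op}\le b$ and $\|\sum\mathbb EB_s^2\|_{op}\le\nu$. Then
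$$\mathbb P\Big(\Big\|\sum B_s\Big\|_{op}\ge x\Big)\le2n_1\exp\Big(-\frac{x^2}{2\nu+2bx/3}\Big).$$

**(F4)** (Rudelson and Vershynin, 2013.) For a standard Gaussian vector $g$, a fixed square matrix $B$ and $x\ge1$, we have $|g^\top Bg-\operatorname{tr}B|\le Cx\|B\|_F$ with probability at least $1-2e^{-x}$.

### A.2 Proof for Lemma 3

Fix $1\le h\le\lambda d$ and $q\ge1$ distinct indices. Let $W\in\mathbb R^{d\times qr}$ be the concatenation of the corresponding $U_i$.

The supremum of $\|PW\|_F$ over projections of rank $h$ is $1$-Lipschitz in $W$ and is at most $\sqrt h\|W\|_{op}$. By (F1), except with probability $e^{-3qL}$,
$$\sup_P\|PW\|_F\le\sqrt{hd}+\sqrt{hqr}+\sqrt{6qL}\le\sqrt{hd}+4\sqrt{qL},\tag{4}$$
where we used $hr\le L$. A union bound over $h$, $q$, the indices, and the choice of $U$ or $V$ gives total failure probability at most $2d\sum_{q\ge1}e^{-2qL}\le0.1$.

For a regular pair, $\|PX(U,V)\|_F\le6\|PU\|_F/\sqrt{dr}$. Hence an arm with $\|PX\|_F>30\sqrt\lambda$ has $\|PU\|_F^2>25L$. If there are $q$ such arms, (4) gives $5\sqrt{qL}\le\sqrt{hd}+4\sqrt{qL}$. Therefore $q\le hd/L=h/(\lambda r)$. The argument for $XP$ is the same. ∎

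### A.3 Proof for Lemma 4

The first claim follows from $X_t-\widetilde X_t=P_tX_t+(I-P_t)X_tQ_t$. By symmetry, it remains to bound $\sigma^2\sum_t\widetilde X_t\widetilde X_t^\top$. This matrix is at most the final value of $\sum_jG_j$.

An update of $G_j$ is supported on the kernel of the current $\Pi_j$. Consequently the range of $\Pi_j$ only grows, and $\|G_j\|_{op}\le\tau+\sigma^2\le2\tau$. Since $\theta=2\tau\iota$, it suffices to show that at most $\iota$ levels are used.

Give every early round the weight $\sigma^2$. The total weight is at most $\sigma^2T\le L$, and the weight of any one arm is at most $m\sigma^2\le2/\lambda$. For a projection $P$ of rank $h\le\lambda d$, the spread property and (1) imply that the rounds with $\|PX_t\|_F>30\sqrt\lambda$ have total weight at most
$$\frac2\lambda\cdot\frac h{\lambda r}\le2\lambda rh.\tag{5}$$

*The final rank of each $\Pi_j$ is at most $\lambda d$.* Suppose not, and let $h=\lfloor\lambda d\rfloor\ge\lambda d/2$. Refine the chain of successive ranges of $\Pi_j$ to a complete flag, and let $P$ project onto its member of dimension $h$.

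For a round $t$ assigned to level $j$, the ranges of $P$ and $P_t$ are nested, so $\|P(I-P_t)X_t\|_F\le\|PX_t\|_F$. By (5), the final $G_j$ satisfies
$$\tau h\le\operatorname{tr}(PG_j)\le900\lambda L+2\lambda rh\le1802\lambda rh.$$
This contradicts $\tau=2000\lambda r$.

*The weights decrease geometrically.* Let $w_j$ be the weight assigned to levels $j$ and higher. The final rank $h_j$ of $\Pi_j$ is at most $\operatorname{tr}(G_j)/\tau\le w_j/\tau$. Every round assigned to a level above $j$ has $\|\Pi_jX_t\|_F>30\sqrt\lambda$ for the final $\Pi_j$. By (5),
$$w_{j+1}\le2\lambda rh_j\le w_j/1000.$$
A used level has $w_j\ge\sigma^2$, and $w_1\le\sigma^2T$. So at most $1+\log T/\log1000\le\iota$ levels are used. ∎

### A.4 Proof for Lemma 5

Fix $V$ and $\xi_1,\dots,\xi_{t-1}$. These determine $\psi_t$ and $\Gamma_t$. Consider the jointly Gaussian pair in which $\xi_t\sim N(0,1)$ and $U\mid\xi_t\sim N(\widehat U_{t-1}+\xi_t\psi_t,\Gamma_t)$.

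Its $U$-marginal is $N(\widehat U_{t-1},\Gamma_{t-1})$, and $\xi_t\mid U\sim N(b_t,1-v_t)$. Factoring the joint density in both orders gives
$$\frac{\Lambda_t}{\Lambda_{t-1}}=\frac{dN(b_t,1-v_t)}{dN(0,1)}(\xi_t).$$

For fixed $(U,V)$ and standard Gaussian $\xi$, the sequence $\Lambda_t$ is therefore a martingale with $\Lambda_0=1$. By definition, $\Lambda_T$ is the density of $\mathbb Q$ with respect to the standard Gaussian law of $(U,V,\xi)$. Integrating out $\xi_{t+1},\dots,\xi_T$ leaves the density $\Lambda_t$, and all the claims follow. ∎

### A.5 Proof for Lemma 6

**Step 1: Deterministic bounds.** By the Sherman–Morrison formula,
$$A_t:=\sum_{s\le t}F_s\otimes F_s=I-\Sigma_t.$$
Hence $A_t\preceq I$ and $A_T\preceq\sigma^2\sum_s\widetilde X_s\otimes\widetilde X_s$. Evaluate the second inequality at $xz^\top$, and sum over an orthonormal basis of vectors $z$, or of vectors $x$. Lemma 4 then gives
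$$\sum_sF_sF_s^\top\preceq\theta I,\qquad\sum_sF_s^\top F_s\preceq\theta I.\tag{6}$$

Let $D_t=X_t-\bar X_t$. We claim that
$$\|D_t\|_{\Sigma_{t-1}}\le61\sqrt\lambda\le\sqrt\rho.\tag{7}$$
In an early round, $\|D_t\|_F\le60\sqrt\lambda+\sigma^2\le61\sqrt\lambda$, which suffices because $\Sigma_{t-1}\preceq I$.

In a late round, $D_t=X_t$. Let $Y$ be the average of the $m$ trimmed versions of this arm from its early rounds. Then $\|X_t-Y\|_F\le60\sqrt\lambda$. By convexity, $\Sigma_{t-1}^{-1}\succeq I+m\sigma^2\,Y\otimes Y$, so $\|Y\|^2_{\Sigma_{t-1}}\le1/(m\sigma^2)\le\lambda$. This proves (7).

**Step 2: The map $\mathsf S$ preserves the relevant inner products.** Let $H=VV^\top/r-I$, so that $\mathsf S^*\mathsf SY=Y+YH$. For a fixed $t$, list $F_1,\dots,F_T,X_t,\bar X_t$ as $Y_1,\dots,Y_{T+2}$, and define the symmetric convex set
$$\mathcal E_t=\Big\{\sum_iu_iY_i:\ \|u\|_2\le1\Big\}.$$
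We show that with probability $1-O(1/T)$, for all $t$,
$$|\langle Y,Y'H\rangle|\le\rho\quad\text{for all }Y,Y'\in\mathcal E_t,\tag{8}$$
$$|\langle X_t,M_{t-1}H\rangle|\le\rho.\tag{9}$$

Condition on $\xi$. This fixes the $Y_i$ and leaves $V$ standard Gaussian. The Gram matrix $G$ of the $Y_i$ satisfies $\|G\|_{op}\le3$, because $A_T\preceq I$.

For $z\in\mathbb R^d$, let $J(z)$ be the matrix with columns $Y_iz$. Then $J(z)=\sum_jz_jJ(e_j)$, and by (6),
$$\sum_jJ(e_j)J(e_j)^\top=\sum_iY_iY_i^\top\preceq2\theta I,\qquad\sum_jJ(e_j)^\top J(e_j)=G\preceq2\theta I.$$
For standard Gaussian $z$, (F2) gives $\mathbb P(\|J(z)\|_{op}^2\ge x)\le3Te^{-x/(4\theta)}$.

Set $b=24\theta\iota$, so that $b\iota/r=96000\lambda\iota^3\le1$. Define
$$\Xi(z)=J(z)^\top J(z)\,\mathbf 1\{\|J(z)\|_{op}^2\le b\}.$$
The indicator vanishes with probability at most $(3T)^{-5}$. We have $0\preceq\Xi\preceq bI$ and $\mathbb E\Xi^2\preceq3bI$. Integrating the tail bound gives
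$$\|\mathbb E\Xi-G\|_{op}\le(b+4\theta)(3T)^{-5}\le b/r.$$

Let $z^{(1)},\dots,z^{(r)}$ be the columns of $V$. By (F3), with probability $1-O(T^{-2})$,
$$\Big\|\frac1r\sum_{l=1}^rJ(z^{(l)})^\top J(z^{(l)})-G\Big\|_{op}\le C\sqrt{b\iota/r}\le C\sqrt\lambda\,\iota^{3/2}\le\rho.$$
The matrix on the left has entries $\langle Y_i,Y_jH\rangle$. A union bound over $t$ proves (8).

Next, (6) and (F2) give $\max_t\|M_t\|_{op}\le\sqrt{6\theta\iota}$ with probability $1-O(1/T)$. Given $\xi$, the quantity $\langle X_t,M_{t-1}H\rangle$ is a centered quadratic form in $V$. Its coefficient matrix has Frobenius norm
$$\|X_t^\top M_{t-1}\|_F/\sqrt r\le\|M_{t-1}\|_{op}/\sqrt r.$$
By (F4) with $x=3\iota$, its absolute value is at most $C\iota\sqrt{\theta\iota/r}\le C\sqrt\lambda\,\iota^2\le\rho$, except with probability $2(3T)^{-3}$. A union bound proves (9).

**Step 3: The perturbation is small.** Assume (8) and (9). By (8), $\|\mathsf SY\|_F\le2$ for all $Y\in\mathcal E_t$. Moreover,
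$$\|\mathsf SA_T\mathsf S^*\|_{op}=\sup_{\|u\|_2\le1}\Big\|\mathsf S\sum_su_sF_s\Big\|_F^2\le1+\rho.$$
Since $\kappa^2(1+\rho)\le1-\rho$, we have $\psi_s=\kappa\mathsf SF_s$ for every $s$.

Fix $t$, and write $A,\Sigma,\Gamma,\mathcal E$ for $A_{t-1},\Sigma_{t-1},\Gamma_{t-1},\mathcal E_t$. Then $\widehat U_{t-1}=\kappa\mathsf SM_{t-1}$ and $\Gamma=I-\kappa^2\mathsf SA\mathsf S^*$. Substituting in (3) gives
$$c_t^\circ=-\kappa\sigma\langle X_t,M_{t-1}H\rangle+\langle g_t,\ U-\widehat U_{t-1}\rangle,\qquad g_t:=\Gamma^{-1}\psi_t-\sigma\mathsf SX_t.\tag{10}$$

We now bound $\|g_t\|_\Gamma$. For $Y\in\{X_t,\bar X_t\}$,
$$\Gamma\mathsf SY=\mathsf S(\Sigma Y+E_Y),\qquad E_Y:=2\rho AY-\kappa^2A(YH).$$
We have $AY=\sum_{s<t}\langle F_s,Y\rangle F_s\in\mathcal E$, and hence $\Sigma Y\in2\mathcal E$. By (8), the vector $(\langle F_s,YH\rangle)_s$ has norm at most $\rho$, so $A(YH)\in\rho\mathcal E$. Therefore $E_Y\in3\rho\mathcal E$.

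Using $\psi_t=\kappa\sigma\mathsf S\Sigma\bar X_t$ and $1-\kappa\le2\rho$, we obtain
$$\|\psi_t-\sigma\Gamma\mathsf S\bar X_t\|_F=\sigma\big\|\mathsf S\big((\kappa-1)\Sigma\bar X_t-E_{\bar X_t}\big)\big\|_F\le14\sigma\rho.$$
Also $D_t\in2\mathcal E$ and $\Sigma D_t\in4\mathcal E$. By (7) and (8),
$$\|\mathsf SD_t\|_\Gamma^2=\big\langle\mathsf SD_t,\ \mathsf S(\Sigma D_t+E_{X_t}-E_{\bar X_t})\big\rangle\le\|D_t\|_\Sigma^2+8\rho+48\rho\le57\rho.$$
Write $g_t=\Gamma^{-1}(\psi_t-\sigma\Gamma\mathsf S\bar X_t)-\sigma\mathsf SD_t$. Since $\Gamma\succeq\rho I$, the last two bounds give
$$\|g_t\|_\Gamma\le22\sigma\sqrt\rho.$$
In addition, $\|\psi_t\|_F\le4\sigma$, so $v_t\le16\sigma^2/\rho$.

Both $g_t$ and $\Gamma_{t-1}$ are functions of $(V,\xi_1,\dots,\xi_{t-1})$. Hence, without conditioning on (8) or (9), Lemma 5 shows that with probability $1-O(1/T)$,
$$|\langle g_t,U-\widehat U_{t-1}\rangle|\le\sqrt{6\iota}\,\|g_t\|_{\Gamma_{t-1}}\quad\text{for all }t.$$
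On the intersection of this event with (8) and (9), equation (10) gives
$$|c_t^\circ|\le\sigma\rho+22\sigma\sqrt{6\rho\iota}\le\frac{C\sigma}{C_0^{1/4}K}\le\frac\sigma{4K}.$$

**Step 4: The remaining conditions.** Since $V$ is independent of $\xi$,
$$\mathbb E\|\widehat U_T\|_F^2=\mathbb E\sum_t\|\psi_t\|_F^2\le\mathbb E\sum_t\|F_t\|_F^2\le\sigma^2T=\frac L{C_0\iota}.\tag{11}$$

*The rewards.* By Markov's inequality and $L\le d^2$, we have $\|\widehat U_T\|_F\le d/16$ with probability at least $1-256/C_0$. Since $\Gamma_T\preceq I$, with probability $1-O(1/T)$ we also have
$$\langle\mathsf SX_t,U-\widehat U_T\rangle\le\sqrt{6\iota}\,\|\mathsf SX_t\|_F\quad\text{for all }t.$$
Together with (8), these give
$$\langle X_t,Z(U,V)\rangle=\langle\mathsf SX_t,U\rangle\le d/8+2\sqrt{6\iota}\le d/4.$$

*The density.* Under $\mathbb Q$, both $U$ and $\Gamma_T^{-1/2}(U-\widehat U_T)$ are standard Gaussian. Therefore
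$$\mathbb E\log\Lambda_T=-\tfrac12\mathbb E\log\det\Gamma_T\le\log(1/\rho)\,\mathbb E\sum_t\|\psi_t\|_F^2\le L/C_0.$$
Here we used $-\log(1-x)\le2x\log(1/\rho)$ on $[0,1-\rho]$, then (11) and $1/\rho\le T$.

The negative part of a log-likelihood ratio has expectation at most $1$ under the numerator law. Markov's inequality thus gives $\mathbb Q(\log\Lambda_T>L/4)\le8/C_0$.

*Regularity.* By (F1), each operator norm condition fails with probability at most $e^{-d/2}$. By Chebyshev's inequality, $\|V\|_F^2\ge dr/2$ except with probability $8/(dr)$.

Given $V$, the variable $\|UV^\top\|_F^2$ has mean $d\|V\|_F^2$ and variance at most $2d\|V\|_F^4$. It is therefore at least half its mean except with probability $8/d$. So $(U,V)$ is regular with probability $1-O(1/d)$.

The failure probabilities in Steps 2–4 sum to $O(1/C_0)$, which is at most $0.01$. ∎

### A.6 Proof for Lemma 7

Fix $\xi\in\mathbb R^T$ and indices $(i_1,\dots,i_T)\in[N]^T$. Condition on the pairs with these indices, and take $X_t=X(U_{i_t},V_{i_t})$. The quantities in Sections 4.2 and 4.3 depend on the arm set only through $X_1,\dots,X_T$. Thus
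$$f(U,V):=\Lambda_T\mathbf 1_{\mathcal G}$$
is now a fixed function with values in $[0,e^{L/4}]$. Its mean $\bar f$ under a standard Gaussian pair is at most $1$.

At least $N-T$ of the pairs remain independent standard Gaussians. Since $L\ge C_0\iota$, we have $T/N\le0.005$. Hoeffding's inequality gives
$$\frac1N\sum_{i\le N}f(U_i,V_i)\ge\bar f-0.01\tag{12}$$
except with probability $\exp(-ce^{L/2})$.

For fixed $\xi$, a union bound shows that (12) holds for all $N^T$ index sequences, except with probability $\exp(TL-ce^{L/2})\le10^{-3}$. We now apply Fubini's theorem, Markov's inequality and Lemma 3. They give a realization for which $\mathcal X$ is spread and (12) holds for all index sequences, for all $\xi$ outside a set of Gaussian measure at most $0.01$. This realization does not depend on the algorithm.

For a deterministic algorithm, apply (12) to the sequence that it plays on $\xi$, and integrate over $\xi$. By Lemmas 5 and 6,
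$$\frac1N\sum_i\mathbb Q_{U_i,V_i}(\mathcal G)\ge\mathbb Q(\mathcal G)-0.02\ge0.97.$$
Averaging over the random seed extends this inequality to randomized algorithms. Some term of the average is at least $0.97$. ∎

### A.7 Proof for Theorem 1

**The case $r\ge a^3$.** Take the arm set of Lemma 7 and the index $i$ that it provides. The pair $(U_i,V_i)$ is regular, so $\Theta^*=\sigma Z(U_i,V_i)$ has $\|\Theta^*\|_F\le9\sigma d\le1$.

The arm $X(U_i,V_i)$ has reward at least $\sigma d/2$. On $\mathcal G$, every gap $\Delta(X_t)$ is therefore at least $\sigma d/4=R_\star/T$, and $R_T\ge R_\star$.

Let $c_t$ be $c_t^\circ$ clipped to the interval allowed in part (a). It is a function of the observed history, and it equals $c_t^\circ$ on $\mathcal G$. Let $\mathbb P$ be the law of the interaction with this perturbation and $N(0,1)$ noise.

Let $\mathbb Q'$ be the same law with noise variance $1-\min\{v_t,\bar v\}$, where $\bar v=16\sigma^2/\rho\le1/2$. The densities of $\mathbb Q'$ and $\mathbb Q_{U_i,V_i}$ agree on $\mathcal G$, so $\mathbb Q'(\mathcal G)\ge0.97$. By the chain rule and (1),
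$$\mathrm{KL}(\mathbb Q'\,\|\,\mathbb P)\le\frac{T\bar v^2}2=\frac{128\,T\sigma^4}{\rho^2}\le\frac{128\lambda}{\rho^2}\le\frac{128}{C_0}.$$
Pinsker's inequality gives $\mathbb P(\mathcal G)\ge0.9$, which proves (a).

For (b), let $\mathbb P_0$ be the unperturbed law with the same $\Theta^*$. Put $\epsilon=R_\star/(KdT)=\sigma/(4K)$. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\epsilon^2/2$, and the data processing inequality gives
$$0.9\log\frac1{\mathbb P_0(R_T\ge R_\star)}-\log2\le\frac{T\epsilon^2}2.$$
Since $T\epsilon^2=L/(16C_0K^2\iota)\ge2$, it follows that $\mathbb P_0(R_T\ge R_\star)>e^{-T\epsilon^2}$. This is (b).

**The case $r<a^3$.** Here $k\le2a^3/r$, so $k^2r\le4a^6/r\le d$. Hence $a^3\le kr\le n$ and $T\ge n^3kr$. Apply the first case to $n\times n$ matrices of rank $kr$. We embed the resulting instance in $d\times d$ matrices of rank $r$.

Replace each arm $X$ by the block-diagonal matrix with $k$ blocks equal to $X/\sqrt k$, padded with zeros. This preserves its Frobenius norm, and the new arms span at most $n^2$ dimensions.

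For the hard pair, write $U=[U^{(1)},\dots,U^{(k)}]$ with blocks of size $n\times r$. Stack these blocks vertically and pad with zeros to obtain $U'\in\mathbb R^{d\times r}$. Define $V'$ in the same way, and set
$$\Theta^*=\sigma U'V'^\top/\sqrt r.$$
This matrix has rank at most $r$. Its inner product with the new version of the arm $X$ is
$$\frac{\sigma}{\sqrt{kr}}\sum_{j\le k}\big\langle X,U^{(j)}V^{(j)\top}\big\rangle=\frac{\sigma}{\sqrt{kr}}\langle X,UV^\top\rangle,$$
so all rewards are unchanged.

Finally, $\|U'\|_{op}\le3\sqrt{kn}$ and $\|V'\|_F\le3\sqrt{nkr}$. Also $\sigma^2\le nkr/(C_0T)\le1/(81d^2)$. Thus $\|\Theta^*\|_F\le9\sigma kn\le1$, and both conclusions carry over. The inequality for $R_\star$ in the theorem follows from $n\ge d/(2k)$. ∎

## B Proof for Theorem 8

For $\Theta\in\bar S$, let $u_t(\Theta)=\langle X_t,\Theta-\Theta^*\rangle\in[-2,2]$. Let $\bar u_t=\hat y_t-\langle X_t,\Theta^*\rangle$, and define
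$$\Phi_t=\frac1{|\bar S|}\sum_{\Theta\in\bar S}\exp\Big(\sum_{s\le t}\Big[\tfrac12(c_s+\eta_s)u_s(\Theta)-\tfrac14u_s(\Theta)^2\Big]\Big).$$
The summands of $\Phi_{t-1}$ are proportional to the weights in Algorithm 2. For $|u|\le2$, taking the expectation over $\eta_t$ gives
$$\mathbb E\,e^{(c_t+\eta_t)u/2-u^2/4}=e^{c_tu/2-u^2/8}\le e^{c_t^2-u^2/16}\le e^{c_t^2}(1-u^2/32).$$
By Jensen's inequality, $\Phi_t\exp\big(\sum_{s\le t}(\bar u_s^2/32-c_s^2)\big)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$.

For the net point nearest to $\Theta^*$, we have $\sum_su_s^2\le1$. A second use of Ville's inequality gives $\sum_{s\le t}\eta_su_s\ge-\log(2/\delta)-1/2$ for all $t$, with probability at least $1-\delta/2$. Keeping only this point in $\Phi_t$ and using $2c_su_s\ge-c_s^2-u_s^2$, we get
$$\log\Phi_t\ge-\log|\bar S|-\tfrac14\sum_{s\le t}c_s^2-\tfrac12\log(2/\delta)-\tfrac34.$$
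Combining the two bounds, with probability at least $1-\delta$, for all $t$,
$$\sum_{s\le t}\bar u_s^2\le40\sum_{s\le t}c_s^2+32\log|\bar S|+48\log(2/\delta)+24.\tag{13}$$

On this event we show by induction that $\Theta^*\in\mathcal C_t$. This is clear for $t=0$. Suppose it holds for all indices below $t$, and let $W_s=I+\sum_{l\le s}X_l\otimes X_l$.

Any two points of $\mathcal C_{s-1}$ are within $2\sqrt\beta$ of each other in the $W_{s-1}$-norm. Optimism therefore gives $\Delta(X_s)\le2\sqrt\beta\,\|X_s\|_{W_{s-1}^{-1}}$ for $s\le t$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that
$$\sum_{s\le T}\|X_s\|^2_{W_{s-1}^{-1}}\le2\log\det W_T\le2p\iota.$$
Hence
$$\sum_{s\le t}\Delta(X_s)^2\le8\beta p\iota.\tag{14}$$

It follows that $\sum_{s\le t}c_s^2\le2\epsilon^2T+16\alpha^2\beta p\iota$. By (13) and the choice of $\beta$,
$$\|\Theta^*\|_F^2+\sum_{s\le t}\bar u_s^2\le\beta/2+640\alpha^2p\iota\,\beta\le\beta,$$
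which completes the induction.

Finally, (14) and the Cauchy–Schwarz inequality give $R_T\le\sqrt{8\beta p\iota T}$. Substituting the value of $\beta$ proves the theorem. ∎

## C Proof for Corollary 2

Since $K\ge36\sqrt\iota$ and $p\le d^2$, Theorem 8 gives all three guarantees with $B=O(\iota\,d^{3/2}\sqrt{rT})$.

For the lower bounds, apply Theorem 1 with $2K$ in place of $K$. Then $a$ and $k$ are poly-logarithmic, so $R_\star=\widetilde\Omega(d^{3/2}\sqrt{rT})$. Put $\epsilon=R_\star/(2KnT)$ and $\delta=e^{-T\epsilon^2}$. Since $p\le n^2$,
$$K\epsilon\sqrt p\,T=K\sqrt{pT\log(1/\delta)}\le R_\star/2.$$

The environment in part (a) is both $(0,1/(K\sqrt p))$-perturbed and $(\epsilon,0)$-perturbed. Therefore (G1) forces $B\ge R_\star$, and (G2) forces $B\ge R_\star/2$. By part (b), (G3) also forces $B\ge R_\star/2$.

If $r\ge a^3$, then $n=d$, and the same argument applies with $d^2$ in place of $p$. ∎
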